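\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\minisec}[1]{\par\medskip\noindent\textbf{\sffamily #1}\enspace}
\newcommand{\Sn}{\Sigma^{\mathsf{n}}}
\newcommand{\Sr}{\Sigma^{\mathsf{r}}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\ari}{\mathit{ar}}
\newcommand{\K}{\mathcal{K}}
\newenvironment{steps}
  {\par\smallskip\noindent\renewcommand{\arraystretch}{1.25}%
   \begin{tabular}{@{}r>{\raggedright}p{.59\linewidth}%
     >{\footnotesize\raggedright\arraybackslash}p{.31\linewidth}@{}}}
  {\end{tabular}\par\smallskip}

\title{A Short Proof of Initiality for Horn Clauses\\
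in Hybrid-Dynamic First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of G\u{a}in\u{a} and
\c{T}u\c{t}u: in hybrid-dynamic first-order logic, with empty carriers allowed,
every set of Horn clauses has a reachable initial model. The proof has two steps:
(a)~terms that have the same value in all models of the clauses are identified,
for worlds and data at once; and
(b)~any counterexample to a clause in the resulting structure is copied along an
evaluation map into one of those models.
It needs no theory of Kripke congruences, no intermediate initial models, no
products and no substitutions. We also recover Herbrand's theorem for signatures
with at least one nominal constant, and show that this hypothesis is necessary.

\smallskip\noindent
\textbf{Keywords:} hybrid logic, dynamic logic, Horn clause, initial model.
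\end{abstract}

\section{Introduction}

A reconfigurable system can be modelled as a Kripke structure whose worlds are
its configurations, each carrying a first-order structure of local data.
G\u{a}in\u{a} and \c{T}u\c{t}u~\cite{GT} introduced a hybrid-dynamic first-order
logic for such models, in which the worlds themselves form a first-order structure
and part of the data is shared between worlds. Their main theorem says that every
set of Horn clauses has a reachable initial model. It yields a version of
Herbrand's theorem, and so a basis for logic programming.

The difficulty is that clauses may identify worlds as well as data, while the
terms that denote data depend on the names of worlds. The proof in~\cite{GT}
therefore works in stages. It takes a quotient of the worlds, builds new terms
over that quotient, and takes a second quotient to obtain initial models of atoms.
It then passes to clauses by an induction that substitutes terms for variables.

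In this paper we prove the same theorem from two observations.
\begin{itemize}
\item Having the same value in all models of a class is an equivalence on the
original terms, visibly compatible with all operations. Apart from this, one only
has to see that equivalent names of a world give the same local data.
\item A Horn clause is a string of operators followed by an atom. It fails when
some sequence of moves, one for each operator, ends where the atom is false.
Homomorphisms copy moves, so it suffices to find one homomorphism that keeps this
last atom false.
\end{itemize}
The ingredients are classical. They come from Birkhoff's free
algebras~\cite{Birkhoff}, the preservation arguments of McKinsey and
Horn~\cite{McKinsey,Horn}, and dynamic logic~\cite{HKT}. Our contribution is to
show that they apply directly to this logic and make the staged construction
unnecessary.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:init} proves the
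initiality theorem, and Section~\ref{sec:herbrand} derives Herbrand's theorem.
Section~\ref{sec:related} compares the proof with earlier ones, and
Section~\ref{sec:concl} concludes. No proof relies on a cited result.

\section{Hybrid-Dynamic First-Order Logic with user-defined Sharing}
\label{sec:logic}

We recall the definitions of~\cite{GT} that we need, in lighter notation. Carrier
sets may be empty, as the term models of~\cite{GT} require. Maps act on tuples
componentwise. \emph{We count equality, on each sort, among the relation symbols};
it is always interpreted as the identity.

\minisec{Signatures}
A signature \(\Delta=(\Sn,\Sr\subseteq\Sigma)\) consists of a single-sorted
first-order signature \(\Sn\) of \emph{nominal} symbols, a many-sorted first-order
signature \(\Sigma\), and a subsignature \(\Sr\) of \emph{rigid} symbols. Thus
rigid operations and relations involve only rigid sorts. The other sorts and
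symbols of \(\Sigma\) are \emph{flexible}. Variables are nominal or of rigid sort,
and \(\Delta[X]\) is \(\Delta\) with the variables in \(X\) added as new nominal
or rigid constants.

\minisec{Kripke structures}
A \(\Delta\)-model \(A\) consists of a \(\Sn\)-model, whose carrier \(|A|\) is the
set of \emph{worlds}, and of \(\Sigma\)-models \(A_w\), for \(w\in|A|\), that all
agree on \(\Sr\). We write \(A_x\) for the interpretation of a nominal symbol
\(x\), and \(A_{w,x}\) for that of a sort or symbol \(x\) in \(A_w\). A
\emph{\(\Delta[X]\)-expansion} of \(A\) adds values for the variables in \(X\) and
changes nothing else.

\minisec{Kripke homomorphisms}
A homomorphism \(h\colon A\to B\) consists of a \(\Sn\)-homomorphism \(h\) on
worlds and of \(\Sigma\)-homomorphisms \(h_w\colon A_w\to B_{h(w)}\), for
\(w\in|A|\), that all agree on rigid sorts.

\minisec{Actions}
Actions \(\act\) are regular expressions over the binary relation symbols of
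\(\Sn\). The relation \(A_\act\) on \(|A|\) is obtained by reading the three
constructors as composition, union and reflexive-transitive closure.

\minisec{Hybrid terms}
A \emph{nominal term} is a ground \(\Sn\)-term \(k\), with the usual value
\(k^A\in|A|\). The sets \(T_{k,s}\) of \emph{hybrid terms} of sort \(s\) at \(k\)
are generated by two rules:
\begin{itemize}
\item if \(\sigma\colon\ari\to s\) is in \(\Sigma\) and \(t\in T_{k,\ari}\) is a
tuple, then \(\sigma_k(t)\in T_{k,s}\), where \(\sigma_k(t)\) stands for
\(\sigma(t)\) if \(\sigma\) is rigid and for \(\sigma(k,t)\) if \(\sigma\) is
flexible;
\item if \(s\) is rigid, then \(T_{k',s}\subseteq T_{k,s}\) for all \(k,k'\).
\end{itemize}
The value in \(A\) of a term in \(T_{k,s}\) lies in \(A_{k^A,s}\) and is given by
\begin{equation}\label{eq:value}
  \sigma_k(t)^A = A_{k^A,\sigma}(t^A).
\end{equation}
This is unambiguous, since for rigid \(\sigma\) the right-hand side does not
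depend on \(k\). A model \(A\) is \emph{reachable} if every world is the value of
a nominal term and, for all \(k\) and \(s\), every element of \(A_{k^A,s}\) is the
value of a term in \(T_{k,s}\).

\minisec{Sentences}
With our convention on equality, there are two kinds of \emph{atoms}. A nominal
atom \(\lambda(\bar k)\) applies a nominal relation symbol to a tuple of nominal
terms. A hybrid atom \(\pi_k(t)\) applies a relation symbol of \(\Sigma\) to a
tuple \(t\in T_{k,\ari}\); this covers the hybrid equations and the rigid and
flexible hybrid relations of~\cite{GT}. An \emph{action relation} has the form
\(\act(k_1,k_2)\). We also use the six prefix operators in the table below. There,
\(H\) is a finite set of atoms and action relations, \(z\) is a nominal variable,
and \(f\) is a unary nominal operation symbol.

\minisec{The local satisfaction relation}
Atoms and action relations are evaluated independently of the current world \(w\):
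\begin{align*}
  A\vDash^w\lambda(\bar k) &\iff \bar k^A\in A_\lambda,\\
  A\vDash^w\pi_k(t) &\iff t^A\in A_{k^A,\pi},\\
  A\vDash^w\act(k_1,k_2) &\iff (k_1^A,k_2^A)\in A_\act.
\end{align*}
The usual definitions of the six operators \(O\) share one shape, namely
\begin{equation}\label{eq:box}
  A\vDash^w O\gamma \iff
  A'\vDash^{w'}\gamma \text{ for every move } (A,w)\xrightarrow{O}(A',w'),
\end{equation}
where the \emph{moves} are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & \(O\) & \(A'\) & \(w'\)\\
\midrule
retrieve & \(@_k\) & \(A\) & \(k^A\)\\
next & \((f)\) & \(A\) & \(A_f(w)\)\\
necessity & \([\act]\) & \(A\) & any \(w'\) with \((w,w')\in A_\act\)\\
implication & \(\bigwedge H\Rightarrow{}\) & \(A\)
  & \(w\), provided \(A\vDash^w H\)\\
store & \({\downarrow}z\) & the \(\Delta[z]\)-expansion with \(z\mapsto w\)
  & \(w\)\\
quantification & \(\forall X\) & any \(\Delta[X]\)-expansion & \(w\)\\
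\bottomrule
\end{tabular}
\end{center}
We write \(A\vDash\gamma\) if \(\gamma\) holds at every world of \(A\), and
\(\Gamma\vDash\gamma\) if \(A\vDash\Gamma\) implies \(A\vDash\gamma\) for all
\(A\). A model of \(\Gamma\) is \emph{initial} if it has exactly one homomorphism
to each model of \(\Gamma\).

\begin{fact}\label{fact:hom}
Let \(h\colon A\to B\) be a homomorphism and \(w\in|A|\).
\begin{enumerate}
\item[(a)] \(h(k^A)=k^B\) and \(h_{k^A}(t^A)=t^B\) for all nominal terms \(k\) and
all \(t\in T_{k,s}\).
\item[(b)] If \((w,w')\in A_\act\), then \((h(w),h(w'))\in B_\act\).
\item[(c)] If \(\rho\) is an atom or an action relation and \(A\vDash^w\rho\),
then \(B\vDash\rho\).
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) is an induction on terms. For hybrid terms, the first rule is handled
by~\eqref{eq:value} and the second by the agreement of the maps \(h_w\) on rigid
sorts. Part (b) holds for relation symbols by definition, and passes to
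compositions, unions and reflexive-transitive closures. Part (c) follows from (a),
(b) and the preservation of relations.
\end{proof}

\section{Initiality}
\label{sec:init}

A \emph{Horn clause} is a sentence \(O_1\cdots O_n\,\rho\), where \(n\ge0\), each
\(O_i\) is one of the six operators, and \(\rho\) is an atom. Each operator, and
the atom, may use the variables bound to its left. These are exactly the clauses
of~\cite{GT}. We first build a model from terms, and then show that it satisfies
the clauses.

\subsection{The basic level}

\begin{definition}[Reflecting family]\label{def:reflect}
Let \(\K\) be a class of \(\Delta\)-models. A family of homomorphisms
\((p^A\colon C\to A)_{A\in\K}\) is \emph{reflecting} if
\begin{equation}\label{eq:reflect}
\begin{aligned}
  \bar v\in C_\lambda &\iff p^A(\bar v)\in A_\lambda
     &&\text{for all } A\in\K,\\
  a\in C_{v,\pi} &\iff p^A_v(a)\in A_{p^A(v),\pi}
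     &&\text{for all } A\in\K.
\end{aligned}
\end{equation}
Here \(\lambda\) and \(\pi\) range over the relation symbols of \(\Sn\) and
\(\Sigma\), equality included, \(v\) over the worlds of \(C\), and \(\bar v\) and
\(a\) over the tuples of matching arity in \(|C|\) and \(C_v\).
\end{definition}

\begin{proposition}[Terms up to equal value]\label{prop:model}
For every class \(\K\) of \(\Delta\)-models there is a reachable model \(C\) that
has exactly one homomorphism to each \(A\in\K\), and these homomorphisms form a
reflecting family.
\end{proposition}
\begin{proof}
For two nominal terms, or two hybrid terms of the same sort (possibly at different
nominal terms), put
\[
  e\sim e' \iff e^A=(e')^A \text{ for all } A\in\K.
\]
This is an equivalence. Write \([e]\) for the class of \(e\), and set
\(p^A([e])=e^A\). Nominal operations respect \(\sim\), and by~\eqref{eq:value}
\begin{equation}\label{eq:compat}
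  k\sim k' \text{ and } t\sim t'
  \quad\text{imply}\quad \sigma_k(t)\sim\sigma_{k'}(t')
  \qquad (t\in T_{k,\ari},\ t'\in T_{k',\ari}).
\end{equation}

We claim that \emph{if \(k\sim k'\), then every \(t\in T_{k,s}\) is equivalent to
some \(t'\in T_{k',s}\)}. If \(s\) is rigid, take \(t'=t\). Otherwise
\(t=\sigma(k,u)\) with \(u\in T_{k,\ari}\). By induction on the size of \(t\), we
have \(u\sim u'\) for some \(u'\in T_{k',\ari}\), and \(t'=\sigma(k',u')\) works
by~\eqref{eq:compat}.

Define the carriers and operations of \(C\) by
\begin{align*}
  |C| &= \{[k]\mid k \text{ a nominal term}\}, &
  C_f([\bar k]) &= [f(\bar k)],\\
  C_{[k],s} &= \{[t]\mid t\in T_{k,s}\}, &
  C_{[k],\sigma}([t]) &= [\sigma_k(t)] \quad (t\in T_{k,\ari}).
\end{align*}
By the claim and~\eqref{eq:compat}, the choice of representatives does not matter.
Let \(p^A_v\) be the restriction of \(p^A\) to \(C_v\), and \emph{define} the
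relations of \(C\) by~\eqref{eq:reflect}. For equality this gives the identity, by
the definition of \(\sim\). If \(s\), \(\sigma\) and \(\pi\) are rigid, then
\(T_{k,s}\), \(\sigma_k(t)\) and \(A_{k^A,\pi}\) do not depend on \(k\). So \(C\)
is a \(\Delta\)-model.

Each \(p^A\) preserves operations by the definition of values, preserves relations
by~\eqref{eq:reflect}, and is given by the same formula at all worlds. Hence the
maps \(p^A\) form a reflecting family of homomorphisms. Finally, \(e^C=[e]\) by
induction on terms. Thus \(C\) is reachable and, by Fact~\ref{fact:hom}(a), every
homomorphism \(C\to A\) sends \([e]\) to \(e^A\), and so equals \(p^A\).
\end{proof}

\subsection{The upper level}

\begin{lemma}[Homomorphisms copy moves]\label{lem:copy}
Let \(h\colon C\to A\) be a homomorphism, over any signature, and let
\((C,w)\xrightarrow{O}(C',w')\) be a move. Then there is a move
\((A,h(w))\xrightarrow{O}(A',h(w'))\) such that the same maps \(h\) form a
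homomorphism \(C'\to A'\).
\end{lemma}
\begin{proof}
For retrieve, next, necessity and implication, take \(A'=A\). This is a move by,
respectively, Fact~\ref{fact:hom}(a), the preservation of \(f\),
Fact~\ref{fact:hom}(b) and Fact~\ref{fact:hom}(c).

For store and quantification, expand \(A\) by giving each new variable \(x\) the
value \(h(x^{C'})\) if it is nominal, and \(h_w(x^{C'})\) if it is rigid. The maps
\(h_v\) agree on rigid sorts, so the new constants are preserved at all worlds. In
the case of store, \(z\) gets the value \(h(w)\), as required.
\end{proof}

\begin{proposition}\label{prop:horn}
If \((p^A\colon C\to A)_{A\in\K}\) is a reflecting family, then \(C\) satisfies
every Horn clause that is satisfied by all models in \(\K\).
\end{proposition}
\begin{proof}
Suppose that \(C\nvDash^w O_1\cdots O_n\,\rho\), and let \(\rho\) be \(\pi_k(t)\).
Moves change neither carriers nor relations, so we can argue as follows.
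\begin{steps}
1 & There are moves \((C,w)\xrightarrow{O_1}\cdots\xrightarrow{O_n}(C',w')\) with
    \(C'\nvDash^{w'}\rho\)
  & by~\eqref{eq:box}, \(n\) times\\
2 & \(a\notin C_{v,\pi}\), where \(v=k^{C'}\) and \(a=t^{C'}\)
  & from 1\\
3 & \(h_v(a)\notin A_{h(v),\pi}\) for some \(A\in\K\), where \(h=p^A\)
  & from 2, by~\eqref{eq:reflect}\\
4 & There are moves
    \((A,h(w))\xrightarrow{O_1}\cdots\xrightarrow{O_n}(A',h(w'))\) with
    \(h\colon C'\to A'\) a homomorphism
  & from 1, by Lemma~\ref{lem:copy}, \(n\) times\\
5 & \(k^{A'}=h(v)\) and \(t^{A'}=h_v(a)\), so \(A'\nvDash^{h(w')}\rho\)
  & by Fact~\ref{fact:hom}(a) and 3\\
6 & \(A\nvDash^{h(w)}O_1\cdots O_n\,\rho\)
  & from 4 and 5, by~\eqref{eq:box}
\end{steps}
\noindent
If \(\rho\) is \(\lambda(\bar k)\), use the tuple \(\bar v=\bar k^{C'}\) and the
first line of~\eqref{eq:reflect} in steps 2, 3 and 5. In both cases the clause
fails in a member of \(\K\).
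\end{proof}

The main theorem follows. Its second sentence is the form in which it is stated
in~\cite[Theorem~14]{GT}.

\begin{theorem}[Horn-clause initiality]\label{thm:init}
Every set \(\Gamma\) of Horn clauses over a signature \(\Delta\) has a reachable
initial model. Moreover, if \(\Gamma_0\) is the set of \(\Delta\)-atoms entailed
by \(\Gamma\), then every reachable initial model of \(\Gamma_0\) is an initial
model of \(\Gamma\).
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:model} to the class \(\K\) of all models of
\(\Gamma\). The resulting reachable model has exactly one homomorphism to each of
them, and it satisfies \(\Gamma\) by Proposition~\ref{prop:horn}.

Now let \(I\) be a reachable initial model of \(\Gamma_0\). Each \(A\in\K\)
satisfies \(\Gamma_0\), so there is exactly one homomorphism \(q^A\colon I\to A\).
It remains to show \(I\vDash\Gamma\), which is vacuous if \(I\) has no worlds.
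Otherwise, by Proposition~\ref{prop:horn}, it suffices to check the right-to-left
implications of~\eqref{eq:reflect} for the maps \(q^A\). By reachability, write
\(v=k^I\) and \(a=t^I\) with \(t\in T_{k,\ari}\). By Fact~\ref{fact:hom}(a), the
right-hand side gives \(\Gamma\vDash\pi_k(t)\). So \(\pi_k(t)\) belongs to
\(\Gamma_0\) and holds in \(I\), that is, \(a\in I_{v,\pi}\). For nominal
relations, argue likewise with \(\bar v=\bar k^I\) and the atom
\(\lambda(\bar k)\).
\end{proof}

\section{Herbrand's theorem}
\label{sec:herbrand}

A \emph{query} is a sentence \(\exists X\cdot\bigwedge E\), where \(E\) is a finite
set of atoms and action relations over \(\Delta[X]\). It holds in \(A\) at \(w\) if
\(A'\vDash^w E\) for some \(\Delta[X]\)-expansion \(A'\) of \(A\).

A \emph{substitution} \(\theta\colon X\to\emptyset\) assigns to each variable a
\(\Delta\)-term of its sort. Let \(A^\theta\) be the expansion of \(A\) that gives
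each \(x\) the value \(\theta(x)^A\). By induction on terms, \(\theta\) sends
hybrid \(\Delta[X]\)-terms at \(k\) to hybrid \(\Delta\)-terms at \(\theta(k)\),
and \(\theta(e)^A=e^{A^\theta}\) for every term \(e\). Hence
\begin{equation}\label{eq:subst}
  A\vDash^w\theta(E) \iff A^\theta\vDash^w E.
\end{equation}
The following deduction is the standard one, also used in~\cite[Theorem~15]{GT}.

\begin{theorem}[Herbrand's theorem]\label{thm:herbrand}
Let \(\Delta\) have at least one nominal constant, and let \(I\) be an initial
model of a set \(\Gamma\) of Horn clauses over \(\Delta\). For every query
\(\exists X\cdot\bigwedge E\), these conditions are equivalent:
\begin{enumerate}
\item \(\Gamma\vDash\exists X\cdot\bigwedge E\);
\item \(I\vDash\exists X\cdot\bigwedge E\);
\item \(\Gamma\vDash\theta(E)\) for some substitution
\(\theta\colon X\to\emptyset\).
\end{enumerate}
\end{theorem}
\begin{proof}
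Initial models are isomorphic, so \(I\) is reachable by Theorem~\ref{thm:init} and
Fact~\ref{fact:hom}(a).

\smallskip\noindent
[\,\(1\Rightarrow2\)\,] This holds because \(I\vDash\Gamma\).

\smallskip\noindent
[\,\(2\Rightarrow3\)\,] The nominal constant provides a world \(w\) of \(I\).
Then:
\begin{steps}
1 & \(I'\vDash^w E\) for some \(\Delta[X]\)-expansion \(I'\) of \(I\)
  & since the query holds at \(w\)\\
2 & \(I'=I^\theta\) for some \(\theta\colon X\to\emptyset\)
  & since \(I\) is reachable\\
3 & \(I\vDash^w\theta(E)\)
  & by~\eqref{eq:subst}\\
4 & \(A\vDash\theta(E)\) for every model \(A\) of \(\Gamma\)
  & by Fact~\ref{fact:hom}(c) for \(I\to A\)
\end{steps}
\noindent
[\,\(3\Rightarrow1\)\,] If \(A\vDash\Gamma\), then by~\eqref{eq:subst} the
expansion \(A^\theta\) witnesses the query at every world.
\end{proof}

\begin{remark}
The statement in~\cite{GT} does not mention a nominal constant. Its proof,
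however, picks a world of the reachable initial model, which amounts to the same
assumption. The assumption is necessary. Without a nominal constant there are no
nominal terms, so for a nominal variable \(z\) the query \(\exists z\cdot z=z\)
satisfies conditions 1 and 2 but admits no substitution.
Theorem~\ref{thm:init} needs no such assumption.
\end{remark}

\section{Related work}
\label{sec:related}

The logic and both theorems are due to G\u{a}in\u{a} and
\c{T}u\c{t}u~\cite{GT}, whose proof is the closest to ours. It builds on the
layered method of G\u{a}in\u{a}~\cite{Gaina17}, which was later also used for a
quantum logic~\cite{Gaina24}; proof calculi are the subject of~\cite{GT-Birkhoff}.
Besides a counterpart of our Fact~\ref{fact:hom}, the initiality proof
in~\cite{GT} rests on ten auxiliary results, three of which are stated there
without proof. They become unnecessary for two reasons.

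The first concerns the construction of the model (Lemma~1, Propositions~2, 7, 9
and~10, and Theorem~11 of~\cite{GT}). The second quotient there is taken on terms
whose nominals have already been collapsed. Two such terms are related when
\emph{there exist} representatives whose equality is entailed, so even
transitivity has to be proved, by means of auxiliary homomorphisms. Our relation
\(\sim\) is equality of values on the original terms. Transitivity and
compatibility are immediate, and all that remains of the interaction between
worlds and data is the short claim in Proposition~\ref{prop:model}.

The second concerns the clauses (Propositions~5, 6 and~13 and Corollary~12
of~\cite{GT}). The induction there is about entailed sentences \(@_k\gamma\), so
each world and each value of a variable must be named by a term. This calls for
substitution into arbitrary clauses, with its satisfaction condition.
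Lemma~\ref{lem:copy} sends the values themselves along a homomorphism. As a
result, Proposition~\ref{prop:horn} uses neither substitution nor reachability,
and it does not assume that any initial model exists.

Diaconescu~\cite{Diaconescu} obtains initial models for hybridized institutions
through quasi-varieties and inclusion systems; as explained in~\cite{GT}, that
framework does not cover operations on worlds. Our proof has the same classical
roots~\cite{Birkhoff,McKinsey,Horn,Malcev}. A reflecting family, known in category
theory as an initial mono-source~\cite{AHS}, plays the part of an embedding into a
product. Using the family directly spares us the construction of products and
submodels of Kripke structures, a preservation theorem for each, and the existence
theorem for quasi-varieties. One could also try to encode the logic in partial
Horn logic and apply the free-model theorem of Palmgren and Vickers~\cite{PV}.
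That would leave the construction inside the cited theorem, and the encoding and
reachability would still need checking.

Finally, the uniform reading~\eqref{eq:box} is borrowed from dynamic
logic~\cite{HKT}, where implication is necessity over a test and universal
quantification is necessity over a nondeterministic assignment. Games for
hybrid-dynamic operators are studied in~\cite{BGKKW}.

\section{Conclusions and further work}
\label{sec:concl}

We have proved Horn-clause initiality for hybrid-dynamic first-order logic with
one identification of terms and one argument that copies counterexamples. The
particular operators enter only through~\eqref{eq:box} and Lemma~\ref{lem:copy}.
Theorem~\ref{thm:init} therefore remains true when we add any operator whose moves
change only the current world and the values of new variables, and are copied by
homomorphisms. An example is implication with any condition \(\varphi\) such that
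\(A\vDash^w\varphi\) implies \(B\vDash^{h(w)}\varphi\) for all \(h\colon A\to B\).

Like the construction in~\cite{GT}, ours is defined semantically and gives no
procedure for computing answers. We have not examined whether the same ideas
shorten the completeness proofs of~\cite{GT-Birkhoff}.

\begin{thebibliography}{99}
\small

\bibitem{AHS}
J.~Ad\'amek, H.~Herrlich, and G.~E. Strecker.
\emph{Abstract and Concrete Categories}. Wiley, 1990.

\bibitem{BGKKW}
G.~Badia, D.~G\u{a}in\u{a}, A.~Knapp, T.~Kowalski, and M.~Wirsing.
Hybrid-dynamic Ehrenfeucht--Fra\"{\i}ss\'e games. arXiv:2406.02094, 2024.

\bibitem{Birkhoff}
G.~Birkhoff. On the structure of abstract algebras.
\emph{Proc. Cambridge Philos. Soc.}, 31:433--454, 1935.

\bibitem{Diaconescu}
R.~Diaconescu. Quasi-varieties and initial semantics for hybridized institutions.
\emph{J. Logic Comput.}, 26(3):855--891, 2016.

\bibitem{Gaina17}
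D.~G\u{a}in\u{a}. Foundations of logic programming in hybrid logics with
user-defined sharing. \emph{Theoret. Comput. Sci.}, 686:1--24, 2017.

\bibitem{Gaina24}
D.~G\u{a}in\u{a}. Foundations of logic programming in hybrid-dynamic quantum
logic. arXiv:2406.02085, 2024.

\bibitem{GT}
D.~G\u{a}in\u{a} and I.~\c{T}u\c{t}u. Horn clauses in hybrid-dynamic first-order
logic. arXiv:1905.04146, 2019.

\bibitem{GT-Birkhoff}
D.~G\u{a}in\u{a} and I.~\c{T}u\c{t}u. Birkhoff completeness for hybrid-dynamic
first-order logic. In \emph{TABLEAUX 2019}, LNCS 11714, pages 277--293.
Springer, 2019.

\bibitem{HKT}
D.~Harel, D.~Kozen, and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.

\bibitem{Horn}
A.~Horn. On sentences which are true of direct unions of algebras.
\emph{J. Symbolic Logic}, 16:14--21, 1951.

\bibitem{Malcev}
A.~I. Mal'cev. \emph{Algebraic Systems}. Springer, 1973.

\bibitem{McKinsey}
J.~C.~C. McKinsey. The decision problem for some classes of sentences without
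quantifiers. \emph{J. Symbolic Logic}, 8:61--76, 1943.

\bibitem{PV}
E.~Palmgren and S.~Vickers. Partial Horn logic and cartesian categories.
\emph{Ann. Pure Appl. Logic}, 145(3):314--353, 2007.

\end{thebibliography}
\end{document}
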